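# Layer Depth in Robust Chinese Remainder Theorem: A Lamé-Type Law for Multiple Moduli

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Robust Chinese Remainder Theorem (RCRT) system with moduli $m\Gamma_1<\dots<m\Gamma_L$, where the $\Gamma_i$ are pairwise coprime, offers a finite staircase of trade-offs between dynamic range and error tolerance. Its steps are called robust layers. For two moduli they are the steps of the Euclidean algorithm, and the cost of $K$ layers grows like the $K$th power of the golden ratio. We ask what replaces the golden ratio when $L\ge3$. Let $\rho>1$ be the required ratio of dynamic range to largest modulus. Let $\Delta$ be the least amount by which $\Gamma_L$ must exceed $\rho^{1/(L-1)}$ in a system with at least $K$ robust layers. We prove, uniformly in $\rho$, that
$$\frac{K}{2L\,2^L}-\log_2(2L^2)\ \le\ \log_2\Delta\ \le\ 600L^3\Big(1+\frac K{2^L}\Big).$$
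Hence, for $M$ large in terms of $L$, the maximum number of layers with $\Gamma_L\le M$ is $2^{L+O(\log L)}\log M$. The upper bound on $\Delta$ is constructive. We also show that at most $2^L-2$ layers can have ranges within a factor of two, and that $2^{L-3}$ can. As a by-product, Lagarias's lower bound on the exponential growth rate of best simultaneous approximations, in the maximum norm on $\mathbb R^d$, is sharp up to a factor $O(d^2)$.

## I. Introduction

The Chinese Remainder Theorem (CRT) recovers a large number from several small remainders, but an error in one remainder can ruin the result. The RCRT of Wang and Xia [2] removes this sensitivity by using moduli $m_i=m\Gamma_i$ with pairwise coprime $\Gamma_i$. It tolerates errors below $m/4$ in all remainders over the full range $m\Gamma_1\cdots\Gamma_L$, and is used in phase unwrapping, undersampled frequency estimation and modulo sampling.

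The same moduli tolerate larger errors when the signal is known to lie in a shorter interval. For two moduli this trade-off was studied by Parhami [3] and determined by Xiao, Xia and Huo [4]. For any given list of moduli it was characterized by Xiao *et al.* [5], and recently by Guo and Xia [6] under unequal error bounds.

Yan, Gan, Liu and Hu [1] made the number $K$ of robust layers a design parameter. They constructed pairs of moduli with $K$ layers from Fibonacci-like sequences. Their analysis shows that a few layers are almost free, whereas each layer beyond depth about $\log_\varphi\rho$ costs a factor $\varphi=(1+\sqrt5)/2$ in full-range tolerance. They leave layered systems with more moduli for future work.

Their analysis rests on Lamé's theorem about the length of the Euclidean algorithm. With three or more moduli there is no Euclidean remainder chain. This raises a question that, to our knowledge, has not been considered: *how many layers can $L$ moduli carry, and at what cost?* One might expect growth like $L$, the number of channels, or like $L^2$, the number of pairwise Euclidean algorithms. We show that it is $2^L$, up to polynomial factors. The contributions are as follows.

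- **The cost of $K$ layers.** For all $L\ge3$, $K\ge1$ and $\rho>1$, we bound from both sides the smallest $\Gamma_L$ that gives at least $K$ layers. As $L\to\infty$, the bounds replace the golden ratio by $1+2^{-L+O(\log L)}$. The exponents in the two bounds differ by a factor $O(L^4)$.

- **A layered construction for any $L\ge3$.** A matrix form of the Fibonacci recursion produces $2^{L-3}$ layers per stage. These layers are then realized by pairwise coprime integers whose distance from any prescribed size is bounded in terms of $K$ and $L$ alone.

- **Scaling laws.** We determine, within a factor of $8$, how many layer ranges fit within a factor of two. The construction also gives vectors whose best simultaneous approximations in the maximum norm grow almost as slowly as Lagarias's bound [7] permits.

Section II reviews layered RCRT and related number theory. Section III states the design problem and the main theorems. Section IV develops the construction, Section V derives scaling laws, and Section VI concludes. The theorems are proved in the appendices.

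**Notations:** Throughout, $d=L-1$ and $\Gamma=\Gamma_1\cdots\Gamma_L$. For a vector, $|\cdot|$ is the maximum norm. For a matrix, it is the induced norm, that is, the largest absolute row sum. We write $\langle\cdot\rangle$ for the distance to the nearest integer, or integer vector, in this norm. The *spread* of a vector is $\operatorname{sp}(z)=\max_i z_i-\min_i z_i$. The *spread norm* on $\mathbb R^d$ is $\|k\|=\operatorname{sp}(k_1,\dots,k_d,0)$, and it satisfies $|k|\le\|k\|\le2|k|$.

## II. Literature Review

Let $2\le\Gamma_1<\dots<\Gamma_L$ be pairwise coprime integers and let $m>0$. A real signal $x\ge0$ is observed through $\tilde r_i=(x\bmod m\Gamma_i)+e_i$. Reconstruction is *robust* if it recovers all the folding integers $n_i=\lfloor x/(m\Gamma_i)\rfloor$.

### A. Layered Robustness for General Moduli

Put $\Lambda=\Gamma_1\mathbb Z\times\dots\times\Gamma_L\mathbb Z$. For an integer $1\le s\le\Gamma_1$, define
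$$N(s)=\min\{|z|:\ z\in\Lambda\setminus\{0\},\ \operatorname{sp}(z)<s\}.\tag{1}$$
A nonzero coordinate of a vector in $\Lambda$ has absolute value at least $\Gamma_1$. Therefore every $z$ admitted in (1) has all coordinates positive or all coordinates negative.

The next result is due to Xiao *et al.* [5, Thm. 3 and Cor. 3] for integer signals. We include the short argument for real signals.

**Proposition 1 (Dynamic Range [5]).** *Robust reconstruction of every $x\in[0,P)$ under all errors $|e_i|<ms/4$ is possible if and only if $P\le mN(s)$.*

*Proof.* Take $m=1$. Suppose that $x\ge x'$ give the same observation. The vector $z_i=(n_i-n_i')\Gamma_i=x-x'+e_i-e_i'$ has spread less than $s$, and $0\le z_i\le x$. Thus $z=0$ whenever $x<N(s)$.

Conversely, let a positive $z$ attain (1), with spread $\sigma<s$. The remainders of $x=N(s)$ lie in $[0,\sigma]$, and those of $x'=\sigma/2$ all equal $\sigma/2$. The midpoint of the two remainder vectors is an admissible observation of both signals, although their folding integers differ. ∎

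The function $N$ is nonincreasing, and the CRT gives $N(2)<N(1)=\Gamma$.

**Definition 1 (Layers).** A *level* is an integer $1\le s<\Gamma_1$ with $N(s)>N(s+1)$. List the levels as $\sigma_1>\dots>\sigma_{K+1}=1$, and put $N_j=N(\sigma_j)$ and $N_0=N(\Gamma_1)$. Layer $j$ has error bound $\tau_j=m\sigma_j/4$ and range $P_j=mN_j$. Layers $1,\dots,K$ are the *robust layers*, and layer $K+1$ is the *full CRT layer*.

As in [1] and [4], the decoder of layer $j$ knows that $x<P_j$.

### B. Layered Design with Two Moduli

For $L=2$, the levels are the Euclidean remainders of $(\Gamma_2,\Gamma_1)$ [4], [5], so Definition 1 agrees with [1]. Let $F_k$ be the Fibonacci numbers. The results of [1, Sec. IV and App. C] imply that the least $\Gamma_2$ with $\Gamma_1\ge\rho$ and at least $K$ robust layers satisfies
$$F_{K+2}\le\Gamma_2-\rho\le F_{K+4}.\tag{2}$$
Layers thus have an additive cost of order $\varphi^K$, whatever the value of $\rho$. The robust layers constructed in [1] also satisfy $P_{j+2}>2P_j$.

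### C. Growth of Best Approximations

The best simultaneous approximation denominators $q_1<q_2<\cdots$ of $\alpha\in\mathbb R^d\setminus\mathbb Q^d$ are the positive integers $q$ at which $\langle q\alpha\rangle$ reaches a new minimum. Lagarias [7] proved $q_{n+2^d}\ge q_{n+1}+q_n$ in the maximum norm, which gives
$$\liminf_{n\to\infty}n^{-1}\log_2q_n\ge2^{-d}.\tag{3}$$
He obtained a similar inequality for every norm by a parity argument, which we adapt in Appendix A. Finding optimal growth bounds is among the problems listed by Moshchevitin [8, Sec. 2.1], and the lower bounds for inner-product norms were recently refined in [9] and [10]. We know of no earlier construction showing that the exponential dependence on $d$ is necessary. Such a construction is the main task here.

## III. Layered Moduli Selection for Multi-Modular Systems

Following [1], impose a modulus bound $m\Gamma_L\le m_{\max}$ and a range requirement $m\Gamma\ge N_{\rm th}$, and put $\rho=N_{\rm th}/m_{\max}$. The best scaling is $m=m_{\max}/\Gamma_L$. Maximizing the error bound of the full CRT layer therefore means minimizing $\Gamma_L$.

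Let $\Gamma^\star(L,K,\rho)$ be the minimum of $\Gamma_L$ over pairwise coprime integers $2\le\Gamma_1<\dots<\Gamma_L$ that have at least $K$ robust layers and satisfy
$$\Gamma_1\cdots\Gamma_{L-1}\ge\rho.\tag{4}$$
We require at least $K$ layers, rather than exactly $K$, since a decoder can ignore surplus layers. Constraint (4) alone forces $\Gamma_L>\rho^{1/d}$, so we measure the cost by
$$\Delta(L,K,\rho)=\Gamma^\star(L,K,\rho)-\rho^{1/d}.$$
The following theorem is the counterpart of (2).

**Theorem 1 (Cost of $K$ Layers).** *For all $L\ge3$, $K\ge1$ and $\rho>1$, the design problem is feasible and*
$$\frac{K}{2L\,2^L}-\log_2(2L^2)\ \le\ \log_2\Delta(L,K,\rho)\ \le\ 600L^3\Big(1+\frac K{2^L}\Big).\tag{5}$$

The inequality $P_{j+2}>2P_j$ also has a counterpart, and this one is sharp up to a constant factor in the number of layers.

**Theorem 2 (Layers per Doubling of the Range).**

1. *Every system with $L\ge2$ satisfies $P_{j+2^L-2}>2P_j$ whenever $j\ge1$ and $j+2^L-2\le K+1$.*
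2. *For all $L\ge3$ and $\rho>1$, some system satisfying (4) has $2^{L-3}$ consecutive robust layers whose ranges lie in one interval $[P,2P)$.*

Appendix A proves Theorem 2(1) and the lower bound in (5). Appendix B proves the other two assertions from the lemmas of Section IV.

**Example 1.** Take $(\Gamma_1,\Gamma_2,\Gamma_3)=(13,16,25)$. The value $N(s)$ is the least integer $X\ge13$ whose three remainders are all below $s$. This gives $N_0=25$ and the following layers.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\sigma_j$ | 12 | 10 | 7 | 4 | 3 | 2 | 1 |
| $N_j$ | 26 | 32 | 52 | 275 | 352 | 625 | 5200 |

There are six robust layers, while the smallest pair with six is $(34,55)$. Also $\sigma_1<\sigma_2+\sigma_3$, which cannot occur in a Euclidean remainder chain.

**Remark.** The constants in (5) have not been optimized. The upper bound grows more slowly in $K$ than the two-moduli cost only when $L\ge24$. It identifies the scaling law but does not supply moduli of practical size.

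## IV. Fibonacci-Type Construction for Multiple Moduli

Let $L\ge3$. We first express layers through a linear form in $d$ variables. We then find a lattice that yields $2^{L-3}$ layers at one scale and reproduce it at many scales. Finally, we realize the resulting linear form by pairwise coprime moduli.

### A. Layers and CRT Coefficients

For $\theta\in\mathbb R^d$ and $s\ge1$, put
$$\psi_\theta(s)=\min\{\langle k\cdot\theta\rangle:\ k\in\mathbb Z^d,\ 0<\|k\|\le s\}.$$
Let $E_i$ be an integer congruent to $1$ modulo $\Gamma_i$ and to $0$ modulo the other $\Gamma_l$. The *coefficient vector* of the system is $\vartheta=(E_1,\dots,E_d)/\Gamma$, defined modulo $\mathbb Z^d$.

**Lemma 1.** *For integers $1\le s<\Gamma_1$,*
$$\Gamma\psi_\vartheta(s)\le N(s+1)\le\Gamma\psi_\vartheta(s)+s.\tag{6}$$
*If also $s\ge2$ and $\psi_\vartheta(s)<\psi_\vartheta(s-1)$, then $s$ is the level of a robust layer.*

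*Proof.* For $z\in\mathbb Z^L$, set $k_i=z_L-z_i$. Then $\operatorname{sp}(z)=\|k\|$, and $z\in\Lambda$ exactly when $z_L\equiv\sum_{i\le d}k_iE_i\pmod\Gamma$. Nonzero vectors of $\Lambda$ with $k=0$ have $|z_L|\ge\Gamma$. Hence $\Gamma\psi_\vartheta(s)$ is the least $|z_L|$ among nonzero $z\in\Lambda$ of spread at most $s$. This proves (6) and shows that $\Gamma\psi_\vartheta(s)$ is a multiple of $\Gamma_L$. A strict decrease of this quantity is therefore at least $\Gamma_L>s$, and (6) then gives $N(s+1)<N(s)$. ∎

### B. A Lattice Pattern with Exponentially Many Steps

**Definition 2 (Pattern).** Let $A\ge\max(64,L)$ be an integer. A *$J$-step pattern of size $A$* consists of a nonsingular integer $d\times d$ matrix $B$ with $|B|,|B^{-1}|\le A$, and vectors $g_0,\dots,g_{J-1}\in\mathbb Z^d$, such that:

- $0<\|Bg_0\|<\dots<\|Bg_{J-1}\|\le A$;
- $\|Bc\|>\|Bg_{J-1}\|$ for every nonzero $c\in\mathbb Z^d$ other than the $\pm g_j$;
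- the first coordinate of $g_j$ is $u_j=2J-1-j$.

The norms $\|Bg_j\|$ will become error bounds, and the numbers $u_j$ will become ranges.

**Lemma 2.** *There is a pattern with $J=2^{d-2}=2^{L-3}$ steps and size $A=8^d$. Its matrix factors as $B=HS$, where $H$ is a lower triangular integer matrix, $S$ is unimodular, and $|S|\le A$.*

*Proof.* Put $\delta=dJ\ge2J$. For $\xi\in\mathbb Z^{d-2}$, let $\beta(\xi)=\sum_i2^{i-1}\xi_i$. Define $y=H(\xi,\mu,\nu)$ by
$$y_i=\delta\xi_i\quad(i\le d-2),\qquad y_{d-1}=\delta\mu+\beta(\xi),\qquad y_d=3\delta\nu+J\sum_{i\le d-2}(\mu-\xi_i).$$
Suppose that $(\xi,\mu,\nu)$ is a nonzero integer vector with $\|y\|<\delta+J$. The first $d-2$ coordinates force $|\xi_i|\le1$, so $|\beta(\xi)|<J$. Then $y_{d-1}$ forces $|\mu|\le1$. Since $3\delta-2(d-2)J>\delta+J$, the coordinate $y_d$ forces $\nu=0$.

If $\mu=0$, we may assume after a change of sign that some $\xi_i=1$. If another entry is $-1$, then $\|y\|\ge2\delta$. Otherwise $y_d\le-J$, and $\|y\|\ge\delta+J$. Both cases are excluded.

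Thus $\mu=1$ up to sign. An entry $\xi_i=-1$ would give $y_{d-1}-y_i>2\delta-J\ge\delta+J$. So $\xi\in\{0,1\}^{d-2}$. For each such $\xi$, all coordinates of $y$ lie in $[0,y_{d-1}]$, and $\|y\|=\delta+\beta(\xi)$. These norms are $\delta,\dots,\delta+J-1$.

Let $S$ replace the first variable by $(2J-1)\mu-\beta(\xi)$ and fix the others. Then $S^2=I$; for $d=2$ we have $S=I$. Set $B=HS$ and $g_j=S(\xi,1,0)$, where $\xi$ lists the binary digits of $j$. The three pattern conditions follow. The formulas give $|H|\le5\delta$ and $|S|\le3J$, and forward substitution gives $|H^{-1}|\le2/\delta\le1$. Hence $|B|\le15dJ^2\le8^d$ and $|B^{-1}|\le3J\le8^d$. ∎

### C. A Fibonacci-Like Recursion for Bases

Fix a pattern with $B=HS$, where $H$ is a lower triangular integer matrix and $S$ is unimodular. Set
$$\varepsilon=A^{-4},\qquad R=A^6.$$
Index the coordinates of $\mathbb Z^L$ by $0,\dots,d$, and let $\pi=[\,0\ \ I\,]$ delete coordinate $0$. We identify a basis $w_0,\dots,w_d$ of $\mathbb Z^L$ with the matrix $W$ having these columns.

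For a lower triangular integer $d\times d$ matrix $C$, the *lower step* is
$$w_0'=w_d,\qquad w_i'=w_{i-1}+\sum_{l=i}^dC_{li}w_l\quad(1\le i\le d).\tag{7}$$
It produces a basis, because $(w_1',\dots,w_d',w_0')$ is a unitriangular transform of $(w_0,\dots,w_d)$. In matrix form, $W'=W(\operatorname{diag}(0,C)+Z)$, where $Z$ is a cyclic permutation matrix. For upper triangular $C$, reversing the indices $1,\dots,d$ gives the *upper step* $W'=W(\operatorname{diag}(0,C)+Z^{-1})$.

For $d=1$ and $C=1$, (7) is the Fibonacci recursion. In higher dimensions, a single step is essentially the lifting of Sloane, Vaishampayan and Costa [11]. We alternate the two steps so that approximation errors do not accumulate.

Call $W$ *aligned at scale $s$* if
$$|s^{-1}B^{-1}\pi W-\pi|\le\varepsilon.\tag{8}$$
For a linear form $h$ on $\mathbb Z^L$, write $h_i=h(w_i)$. Call $h$ *dominated* on $W$ if $|h_0|=\max_i|h_i|>0$. Call it *graded* on $W$ if all $h_i$ are nonzero and $R/2\le|h_{i-1}/h_i|\le2R$ for $1\le i\le d$. A graded form is dominated.

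**Lemma 3 (Repeating the Pattern).** *Let $s_0\ge A^5|S|$ be an integer. There are bases $W_0,W_1,\dots$ with the following properties.*

1. *$W_t$ is aligned at scale $s_t=s_0R^{2t}$.*
2. *Every form dominated on $W_{t+1}$ is graded on $W_t$. Its value $|h_0|$ on $W_t$ is at most $(2R)^{2d}$ times its value $|h_0|$ on $W_{t+1}$.*

*Proof.* Take $W_0=(\operatorname{diag}(0,s_0H)+Z)\operatorname{diag}(1,S)$. Then $|\pi W_0-s_0B\pi|\le|S|$, which gives (8).

Suppose that $W_t$ is aligned. Put $X=s_t^{-1}B^{-1}\pi W_t$, and write its last $d$ columns as $I+U$. Split $U=U_-+U_+$ into its lower triangular and strictly upper triangular parts. All three matrices have norm at most $\varepsilon$. Let $C_\pm$ be $R(I-U_\pm)$ rounded entrywise to nearest integers. Obtain $W_{t+1}$ by the lower step with $C_-$, followed by the upper step with $C_+$.

Each step matrix, divided by $R$, is within $L/R$ of $\operatorname{diag}(0,I-U_\pm)$. The latter matrices and $X$ have norm at most $2$. Hence $s_{t+1}^{-1}B^{-1}\pi W_{t+1}$ is within $10L/R$ of
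$$\big[\,0\ \ (I+U)(I-U_-)(I-U_+)\,\big]=\big[\,0\ \ I-U^2+(I+U)U_-U_+\,\big].$$
Its distance from $\pi$ is at most $10L/R+3\varepsilon^2\le\varepsilon$. This proves part 1.

For part 2, consider the lower step, and suppose that $h$ is dominated on its output basis, with values $h_i'$. By (7), $h_d=h_0'$ and
$$h_{i-1}+Rh_i=h_i'-\sum_{l\ge i}(C_--RI)_{li}\,h_l.$$
The entries of $C_--RI$ have absolute value at most $A^2+1$. Argue by downward induction on $i$. We have $|h_l|\le|h_i|$ for $l\ge i$, and $|h_i'|\le|h_d|\le|h_i|$. The right side therefore has absolute value at most $(1+d(A^2+1))|h_i|\le R|h_i|/2$. Thus $h$ is graded on the input basis, and $|h_0|\le(2R)^d|h_0'|$.

With indices reversed, the same argument shows that domination passes backward through the upper step, with the same bound on $|h_0|$. Applying this to the upper step and then to the lower step proves part 2. ∎

**Lemma 4 (Steps at One Scale).** *Let $W$ be aligned at scale $s$, let $h$ be graded on $W$, and put $v_j=W(0,g_j)$. Then*
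$$\big|\,\|\pi v_j\|/s-\|Bg_j\|\,\big|\le\tfrac18,\qquad|h(v_j)/h_1-u_j|\le\tfrac18.\tag{9}$$
*Moreover, for every $w\in\mathbb Z^L\setminus\{0,\pm v_j\}$,*
$$|h(w)|\le|h(v_j)|\quad\Longrightarrow\quad\|\pi w\|>\|\pi v_j\|+s/2.\tag{10}$$

*Proof.* Write $w=W(c_0,c)$. If $c_0=0$ and $|c|\le4A^2$, alignment and grading give
$$\|\pi w/s-Bc\|\le8A^3\varepsilon\le\tfrac18,\qquad|h(w)/h_1-c_1|\le8dA^2/R\le\tfrac18.\tag{11}$$
Since $|g_j|\le|B^{-1}|\,|Bg_j|\le A^2$, this proves (9).

Suppose that $w$ violates (10). Then $|\pi w|\le(A+1)s$ and $|h(w)|\le2A^2|h_1|$. By (8),
$$|c|\le A(A+1)+\varepsilon(|c|+|c_0|),$$
so $|c|\le4A^2+|c_0|$. If $c_0\ne0$, it follows that
$$|h(w)|\ge|c_0|\,|h_1|\,(R/2-5dA^2)>2A^2|h_1|,$$
a contradiction. Hence $c_0=0$, and (11) applies. It gives $\|Bc\|\le\|Bg_j\|+3/4$. Both norms are integers, so $c=\pm g_i$ for some $i<j$. But then $u_i\ge u_j+1$, and (9) gives $|h(w)|>|h(v_j)|$, again a contradiction. ∎

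### D. Construction of the Moduli

It remains to find nearly equal, pairwise coprime integers with an approximately prescribed coefficient vector. We use Kanold's bound [12]: if $n$ has $\omega$ distinct prime factors, then any $2^\omega$ consecutive integers include one coprime to $n$. Note that $2^\omega\le2\sqrt n$.

**Lemma 5 (Realization).** *Let $\theta\in\mathbb R^d$ and $y\ge1$, and let $\eta^{-1}\ge d$ be an integer. There are pairwise coprime integers $\Gamma_1<\dots<\Gamma_L<2\Gamma_1$ whose coefficient vector satisfies $\langle\vartheta-\theta\rangle\le\eta$, and such that*
$$\Gamma_1>\max(y,\eta^{-1}),\qquad\Gamma_L\le y+2(d!)^{2d}(17\eta^{-2})^d.$$

*Proof.* Put $Y=d+16\eta^{-2}$ and $G=(d!)^d$. For $1\le i\le d$, let
$$p_i=1+(Y-i)\,d!,\qquad D_i=\prod_{l\le d,\ l\ne i}(p_i-p_l).$$
Each $D_i=\pm(i-1)!\,(d-i)!\,(d!)^{d-1}$ divides $G$. The $p_i$ are coprime to $G$, and hence to each other.

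As $b$ runs over the solutions of $bp_i\equiv1\pmod{D_i}$, the numbers $b/(p_iD_i)$ form a progression of step $1/p_i$. Since $D_i$ is invertible modulo $p_i$, Kanold's bound applies to consecutive solutions. So there is a solution $b_i$, coprime to $p_i$, with
$$\Big|\frac{b_i}{p_iD_i}-\theta_i\Big|\le\frac2{\sqrt{p_i}}\le\frac\eta2.$$
Let $\Gamma_L$ be the least integer not below $y+2p_1$ such that
$$\Gamma_L\equiv0\pmod G,\qquad b_i\Gamma_L\equiv-1\pmod{p_i}\quad(1\le i\le d),$$
and set $\Gamma_i=\Gamma_L-p_i$. Then $\Gamma_1\ge y+p_1$ and $\Gamma_L\le y+2Gp_1^d$. Since $\eta^{-1}<p_1\le17\eta^{-2}d!$, all the size bounds follow.

The integer $b_i\Gamma_i+1$ is divisible by both $p_i$ and $D_i$. Write it as $a_ip_iD_i$. Modulo $\Gamma_i$ we have $\Gamma/\Gamma_i\equiv p_iD_i$, so $a_i\Gamma/\Gamma_i\equiv1$. This proves pairwise coprimality and shows that we may take $E_i=a_i\Gamma/\Gamma_i$. Therefore
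$$\vartheta_i=\frac{a_i}{\Gamma_i}=\frac{b_i}{p_iD_i}+\frac1{p_iD_i\Gamma_i},$$
which is within $\eta$ of $\theta_i$. ∎

## V. Scaling Laws

### A. Depth, Modulus Size and Number of Channels

Under (4), the error bound of the full CRT layer is less than $m_{\max}/(4\rho^{1/d})$. Define the *critical depth* as the largest $K$ for which at least half of this value can be kept, that is, for which $\Delta\le\rho^{1/d}$. For two moduli it is $\log_\varphi\rho+O(1)$, by (2).

**Corollary 1 (Lamé-Type Law).** *Let $L\ge3$ and $\log_2M\ge2000L^3$. The maximum number of robust layers over all systems with $\Gamma_L\le M$ lies between*
$$\frac{2^L\log_2M}{2000L^3}\qquad\text{and}\qquad3L\,2^L\log_2M.$$
*The critical depth for $\rho=M^{L-1}$ lies between the same bounds.*

*Proof.* If $\Delta\le M$, then (5) gives $K\le2L\,2^L\log_2(2L^2M)\le3L\,2^L\log_2M$. If $K=\lceil2^L\log_2M/(2000L^3)\rceil$, then (5) gives $\Delta\le M^{0.9}$. This proves the second assertion. For the first, take $\rho=2$, so that every system satisfies (4), and note that $2+M^{0.9}\le M$. ∎

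**Remark.** Two moduli need a number of bits linear in $K$ to carry $K$ layers. For large $K$, (5) with $\rho=2$ shows that $\lceil\log_2K\rceil$ integers $\Gamma_i$ of $O(\log^3K)$ bits suffice. Conversely, any word length polynomial in $\log K$ requires $L\ge\log_2K-O(\log\log K)$.

### B. Slowly Growing Best Approximations

Lemmas 3 and 4 use only two properties of the norm: it is integer-valued on $\mathbb Z^d$, and $|k|\le\|k\|\le2|k|$. They therefore apply to patterns for the maximum norm as well. This yields a near converse to (3).

**Theorem 3.** *For every $d\ge2$ there is $\alpha\in\mathbb R^d\setminus\mathbb Q^d$ whose best simultaneous approximation denominators in the maximum norm satisfy*
$$\limsup_{n\to\infty}n^{-1}\log_2q_n\le100\,d^2\,2^{-d}.$$

The proof is given in Appendix C.

## VI. Conclusion and Future Work

The scarcity of layers in two-moduli RCRT is a low-dimensional effect. With $L$ sufficiently large pairwise coprime integers, the greatest number of layers per bit of word length is $2^L$, up to polynomial factors in $L$. As with two moduli, a fixed number of layers has an additive cost bounded independently of the required range.

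The polynomial factor remains undetermined. In our construction one factor of $L$ comes from the precision of the pattern, one from the size of the denominator of the linear form, and one from the congruences in Lemma 5. It would also be useful to prescribe the number of layers exactly, and to find families of practical size that resemble Example 1.

## Appendix A: Proof of the Converse Bounds

Consider any system, let $K$ be its number of robust layers, and put $\lambda=2^L-2$ and $\sigma_{K+2}=0$. For $0\le j\le K+1$, choose a positive vector $z^{(j)}$ attaining $N(\sigma_{j+1}+1)=N_j$. By Definition 1,
$$|z^{(j)}|=N_j,\qquad\operatorname{sp}(z^{(j)})=\sigma_{j+1}.$$
By minimality, none of these vectors lies in $2\Lambda$.

**1) Proof of Theorem 2(1).** We follow Lagarias's parity argument [7]. There are $2^L-1$ nonzero classes in $\Lambda/2\Lambda$. So two of the $2^L$ vectors $z^{(j-1)},\dots,z^{(j+\lambda)}$ are congruent, say those with indices $a<b$.

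The vector $z=(z^{(b)}-z^{(a)})/2$ lies in $\Lambda\setminus\{0\}$ and has spread less than $\sigma_{a+1}$. Hence $|z|\ge N_{a+1}\ge N_j$. Its coordinates have a common sign, and this sign is positive because $N_b>N_a$. Since $z^{(a)}$ is positive, $|z|<N_b/2\le N_{j+\lambda}/2$. Thus $N_{j+\lambda}>2N_j$.

**2) A bound that does not involve the range.** Put $n=\lfloor K/\lambda\rfloor$, and suppose that $n\ge1$. Consider the vectors $z^{(1+t\lambda)}$ for $0\le t<n$. Each has norm more than twice that of its predecessor. Any nontrivial combination $z$ of them with coefficients in $\{0,\pm1\}$ therefore satisfies
$$0<|z|<2N_{1+(n-1)\lambda}<N_{1+n\lambda}\le\Gamma.$$
Since $N(1)=\Gamma$, such a combination has nonzero spread. It follows that the map $z\mapsto(z_L-z_i)_{i\le d}$ takes $2^n$ distinct values on the subset sums of these vectors. Each coordinate of this map takes at most $n\sigma_1+1$ values on them. Hence
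$$2^n\le(n\sigma_1+1)^d.$$
The inequality $2^u-1\ge u\,2^{u/2}\ln2$, with $u=n/d$, now gives
$$\sigma_1\ge\frac{\ln2}{d}\,2^{n/(2d)}.\tag{12}$$
This also holds when $n=0$.

**3) The lower bound in Theorem 1.** We have $\sigma_1\le\Gamma_L-\Gamma_1$. Otherwise the vector $(\Gamma_1,\dots,\Gamma_L)$ would give $N_1\le\Gamma_L\le N_0$, contrary to $N_1>N_0$. By (4) and the inequality of arithmetic and geometric means,
$$\Gamma_L-\rho^{1/d}\ge\frac1d\sum_{i\le d}(\Gamma_L-\Gamma_i)\ge\frac{\sigma_1}d.$$
Now use (12), the bound $n\ge K/2^L-1$, and the inequality $2^{-1/(2d)}\ln2>1/2$ for $d\ge2$. They give
$$\Gamma_L-\rho^{1/d}\ge\frac{2^{K/(2L\,2^L)}}{2L^2}.$$
The right side increases with $K$, so the bound also holds for every system with at least $K$ layers. ∎

## Appendix B: Proof of the Constructive Bounds

**1) The linear form.** Use the pattern of Lemma 2, so that $J=2^{L-3}$ and $R=2^{18d}$. Put $T=\lceil K/J\rceil$. Apply Lemma 3 with $s_0=R$, so that $s_t=R^{2t+1}$.

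Let $h$ be the integer-valued form with values $(\pm1,0,\dots,0)$ on $W_T$. Write it in standard coordinates as $h(p,k)=Qp+a\cdot k$, with $p\in\mathbb Z$ and $k\in\mathbb Z^d$. By the cofactor formula, $Q$ is, up to sign, the determinant of the last $d$ columns of $\pi W_T$. These columns form a matrix $s_TB(I+U)$ with $|U|\le\varepsilon$. Choosing the sign of $h$ suitably, we get
$$1\le Q\le(2As_T)^d\le R^{(2T+2)d}.$$
Put $\theta=a/Q$. Then $Q\langle k\cdot\theta\rangle=\min_p|h(p,k)|$.

The form $h$ is dominated on $W_T$, so it is graded on $W_{T-1},\dots,W_0$. Lemma 4 supplies $J$ vectors $v$ from each of these bases. By (9), the integers $\sigma=\|\pi v\|$ from $W_t$ are distinct and lie in $[7s_t/8,(A+1)s_t]$. These intervals are disjoint and contained in $[2,R^{2T}]$, so we obtain $TJ$ distinct integers. Since $h$ is integer-valued, (10) shows that each of them satisfies
$$\psi_\theta(\sigma)=\frac{|h(v)|}Q,\qquad\psi_\theta(\sigma-1)\ge\psi_\theta(\sigma)+\frac1Q.\tag{13}$$

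**2) The upper bound in Theorem 1.** Apply Lemma 5 with $y=\rho^{1/d}$ and
$$\eta^{-1}=8dQR^{2T}\le R^{(2T+2)L}.$$
The resulting moduli satisfy (4), and $\Gamma_1>R^{2T}$. For $1\le s\le R^{2T}$,
$$|\psi_\vartheta(s)-\psi_\theta(s)|\le ds\eta\le\frac1{8Q}.\tag{14}$$
Thus $\psi_\vartheta$ decreases strictly at every $\sigma$ in (13). By Lemma 1, the system has at least $TJ\ge K$ robust layers. Finally,
$$\begin{aligned}\log_2(\Gamma_L-\rho^{1/d})&\le1+2d^2\log_2d+5d+2d(2T+2)L\cdot18d\\&\le2L^3+72L^3(T+1)\\&\le600L^3(1+K/2^L),\end{aligned}$$
where the last step uses $T\le8K/2^L+1$.

**3) Proof of Theorem 2(2).** Take $T=1$, and consider the $J$ distinct numbers $N(\sigma+1)$ with $\sigma=\|\pi v_j\|$. By (6), (13) and (14),
$$\Big|\frac{Q\,N(\sigma+1)}\Gamma-|h(v_j)|\Big|\le\frac18+\frac{Q\sigma}\Gamma\le\frac14.$$
On $W_0$ we have $|h_1|\ge R/2\ge2$, because $h_2$ is a nonzero integer. By (9), the number $QN(\sigma+1)/(\Gamma|h_1|)$ is therefore within $1/4$ of $u_j$. It lies in $[J-\frac14,\,2J-\frac34]$, and the endpoints of this interval have ratio less than $2$.

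These values of $N$ exceed $\Gamma/Q>\Gamma_L$. Also $N_0\le\Gamma_L$, because $\Gamma_L<2\Gamma_1$. Hence they are among $N_1,\dots,N_K$. So at least $J$ robust layers have ranges in one interval $[P,2P)$, and the layers with ranges in an interval are consecutive. ∎

## Appendix C: Proof of Theorem 3

**1) A pattern for the maximum norm.** Put $J=2^{d-1}$. For $(\xi,\mu)\in\mathbb Z^{d-1}\times\mathbb Z$, with $\beta(\xi)=\sum_i2^{i-1}\xi_i$, define
$$y_i=2J(2\xi_i-\mu)\quad(i<d),\qquad y_d=2J\mu+\beta(\xi).$$
Suppose that $|y|<3J$ and $\mu\ge0$. Then $|2\xi_i-\mu|\le1$ for all $i$. If $\mu=0$, this forces $\xi=0$. If $\mu\ge1$, it forces $\xi_i\ge0$, so $\mu=1$ and $\xi\in\{0,1\}^{d-1}$. For these vectors $|y|=2J+\beta(\xi)$.

The map $(\xi,\mu)\mapsto y$ has norm at most $6J$, and its inverse has norm at most $1$. Replacing $\xi_1$ by $(2J-1)\mu-\beta(\xi)$, as in Lemma 2, gives a $J$-step pattern $B$ of size $A=16^d$ for the maximum norm. Thus $R=2^{24d}$. Factor $B=HS$ by the Hermite normal form, and take the bases $W_t$ of Lemma 3.

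**2) Rational vectors with many best approximations.** Let $\kappa$ be a large integer, depending only on $d$, such that $\kappa H^{-1}$ is integral. For $T\ge1$, obtain a basis $W^*$ from $W_T\operatorname{diag}(1,S^{-1})$ by the lower step with $C=\kappa H^{-1}$. The last $d$ columns of $\pi W^*$ form a matrix
$$V=\kappa s_TB(I+U)B^{-1}+O_d(s_T),\qquad|U|\le\varepsilon.$$
For large $\kappa$, therefore, $|V/(\kappa s_T)-I|\le2A^{-2}$. It follows that for all $k\in\mathbb R^d$,
$$(1-3A^{-2})|k|\le\kappa s_T|V^{-1}k|\le(1+3A^{-2})|k|.\tag{15}$$

Let $h$ have values $(1,0,\dots,0)$ on $W^*$. By (7), its $i$th value on $W_T\operatorname{diag}(1,S^{-1})$ is a polynomial in $\kappa$ of exact degree $d-i$, independent of $T$. For large $\kappa$, the form $h$ is thus dominated on $W_T$, and its value $|h_0|=\gamma$ there depends only on $d$. By Lemma 3, it is graded on all earlier bases.

Put $\alpha_T=V^{-1}\pi w_0^*$. For $w=W^*(q,-p)$, we have
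$$h(w)=q,\qquad V^{-1}\pi w=q\alpha_T-p.$$
Let $1\le r\le T$, and let $v$ be one of the vectors that Lemma 4 supplies from $W_{T-r}$. By (9) and Lemma 3, the integer $q=|h(v)|$ satisfies $1\le q\le\gamma(2R)^{2dr}$. Since $|\pi v|\le(A+1)s_{T-r}$, (10) and (15) give
$$\langle q'\alpha_T\rangle\ge\langle q\alpha_T\rangle+\frac{R^{-2r}}{4\kappa}\qquad(1\le q'<q).\tag{16}$$
Different vectors $v$ have different norms $|\pi v|$ by (9), so (10) shows that they give different integers $q$.

**3) Passage to the limit.** Let $\alpha$ be the limit modulo $\mathbb Z^d$ of a subsequence of $(\alpha_T)$, and fix $r$. The bound on $q$ and the margin in (16) do not depend on $T$. We can therefore choose $T\ge r$ with $\alpha_T$ so close to $\alpha$ that all $rJ$ integers $q$ from $W_{T-1},\dots,W_{T-r}$ are best approximation denominators of $\alpha$.

Thus $\alpha$ has infinitely many such denominators, so $\alpha\notin\mathbb Q^d$, and $q_{rJ}\le\gamma(2R)^{2dr}$ for every $r$. Consequently,
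$$\limsup_{n\to\infty}\frac{\log_2q_n}n\le\frac{2d(24d+1)}{2^{d-1}}\le100\,d^2\,2^{-d}.\qquad∎$$
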